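# Inductive Bias in Infinite Transformers Without Symmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide, unmasked transformer with i.i.d. positional encodings has a kernel that is invariant under permutations of the $L$ positions. If the data share this symmetry, features at level $k$ of the representation theory of $S_L$ need order $L^k$ samples. We remove the symmetry assumption on the data, for all bounded invariant kernels, with a fixed vocabulary and a ridge bounded below. On one weakly dependent source the $L^k$ bound persists. For next-token prediction on a stationary hidden Markov model with primitive transitions and positive emissions, we find the optimal limiting risk at every sample size $L^{k-1}\ll N\ll L^k$. On mixtures of weakly dependent sources with position-independent token marginals the bound fails, and its sharp replacement is $L^{\lceil k/2\rceil}$. In particular, the bigram statistics behind induction heads cost $L$ samples rather than $L^2$. One softmax block at low temperature attains these rates. Finally, finite unmasked transformers trained on such mixtures by clipped, noisy population gradient descent need order $L$ steps to distinguish the data from a shuffled copy.

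## 1. Introduction

Lavie, Gur-Ari and Ringel (2024) described the inductive bias of transformers at the Gaussian process (GP) limit through the symmetric group. Eigenvalues of the kernel are degenerate within an irreducible representation (irrep), and their sum is bounded. An irrep of dimension $L^k$ therefore needs order $L^k$ samples.

This argument requires permutation symmetric data, and its authors identify this as the critical restriction. Their hidden Markov model (HMM) has deterministic transitions, which preserves a large symmetry group. They report approximate symmetry in the two-point correlations of WikiText, and leave open the higher-order features needed for in-context learning. A generic Markov chain has no permutation symmetry, so the degeneracy argument says nothing about it.

We replace degeneracy by a pointwise property. A bounded, positive semidefinite, invariant kernel is automatically a smooth function of the co-occurrence table of its two inputs. It can therefore be expanded on non-symmetric data. The cumulants of the data determine the size of each term.

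Our main contributions, all for a fixed vocabulary, are:

- We prove the $L^k$ bound for every bounded invariant kernel on every source satisfying a cumulant bound and a local randomness condition (Theorem 2.2).
- For next-token prediction on stationary HMMs with primitive transitions and positive emissions, we find every plateau of the optimal learning curve (Theorem 3.1).
- On mixtures of such sources with position-independent marginals, the exponent drops from $k$ to exactly $\lceil k/2\rceil$ (Theorem 3.2). For stationary sources, a latent parameter that first appears, linearly, in $r$-point correlations has sample threshold $L^{r-1}$ for $r\ge2$ (Theorem 3.3).
- We derive a bag-of-words plateau for finite networks trained by clipped, noisy population gradient descent (Theorem 3.4).

The kernel lower bounds assume a ridge bounded below.

## 2. Methods

The vocabulary is $\{0,\dots,V-1\}$ with $V\ge2$ fixed, and $L\to\infty$. A sequence $x$ has one-hot matrix $X\in\mathbb R^{L\times V}$. Its *type* $T(x)\in\mathbb Z^{V-1}$ lists the counts of the tokens $1,\dots,V-1$.

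Constants $C,c>0$ may depend on the fixed parameters, but never on $L$ or the kernel. We write $a\ll b$ for $a/b\to0$. Unmarked norms are Euclidean, and $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm.

### 2.1 Model

#### 2.1.1 Neural network architecture

A positive semidefinite kernel $K$ is **admissible** if
$$K(x,x)\le1,\qquad K(\pi x,\pi x')=K(x,x')\quad\text{for all }\pi\in S_L .$$
It may depend on $L$ in any way. We write $\|h\|_K$ for its reproducing kernel Hilbert space (RKHS) norm.

After normalization, this covers the GP and neural tangent kernels of unmasked transformers with i.i.d. positional encodings, at any depth and temperature. A kernel that also reads a distinguished last token is admissible once that token is fixed. Theorems 2.2 and 3.2(a) then apply to each of its $V$ values.

For upper bounds we use one softmax block in which a fixed readout token attends to the context. Let $Z_u,Z'_a$ be independent standard Gaussians, and let the inverse temperature be $\beta=\log^2L$. With infinitely many heads, the attention kernel is (Hron et al., 2020)
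$$K_{\rm att}(x,x')=\mathbb E\sum_{a,b}A_a(x)A_b(x')\big(\mathbf 1\{x_a=x'_b\}+\delta_{ab}\big),\qquad A_a(x)=\frac{e^{\beta(Z_{x_a}+Z'_a)}}{\sum_be^{\beta(Z_{x_b}+Z'_b)}}.$$
An MLP with a continuous activation $|\phi|\le1$ then gives
$$K_\star(x,x')=\sum_{j\ge0}b_j(v_x)b_j(v_{x'})K_{\rm att}(x,x')^j .$$
Here $v_x=K_{\rm att}(x,x)$ and $b_j(v)=v^{-j/2}\,\mathbb E[\phi(\sqrt vZ)H_j(Z)]$, with $H_j$ the orthonormal Hermite polynomials. We assume $b_j(2)\ne0$ for all $j$, as holds for $\phi(z)=\cos(z+\pi/4)$. The kernel $K_\star$ is admissible.

#### 2.1.2 Task, loss function and training protocol

A sample consists of an input $x$, a target $g$ and a label $y$, with $|y|\le1$ and $\mathbb E[y\mid x,g]=g$. From $N$ i.i.d. pairs $(x_i,y_i)$, the GP posterior mean is
$$\hat f=\arg\min_h\ \sum_{i=1}^N(y_i-h(x_i))^2+\sigma^2\|h\|_K^2 .$$
Comparison with $h=0$ gives
$$\|\hat f\|_K^2\le N/\sigma^2 .\tag{1}$$
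The risk is $\mathcal R=\mathbb E(\hat f(x)-g)^2$, averaged over training and test data. We write $\mathcal R^*(N)$ for its infimum over all admissible kernels and all $\sigma^2\ge1$.

#### 2.1.3 Datasets

A *source* is a distribution $P$ on sequences. Put $\xi=X-\mathbb EX$, and let $\kappa_j$ be its $j$th cumulant tensor. Each index of $\kappa_j$ is a position–token pair. The source is **$B$-regular** if:

- **(R1)** For all $j\ge2$, $\ \max_{i_1}\sum_{i_2,\dots,i_j}|\kappa_j(i_1,\dots,i_j)|\le j!\,B^j$.
- **(R2)** All one-token probabilities are at least $1/B$. There is also a latent variable given which the tokens are independent and, on a fixed set of at least $L/B$ positions, take each value with probability at least $1/B$.

Appendix H verifies regularity, with $B$ independent of $L$, in three cases:

- HMMs with a primitive transition matrix and positive emission probabilities;
- stationary Markov chains with transition probabilities at least $\epsilon$;
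- concatenations of independent blocks of bounded length with probabilities bounded below.

A source is **homogeneous** if the law of $x_a$ does not depend on $a$. In a *mixture* $\mu=\int P_\theta\,d\Pi(\theta)$, each sequence has its own latent $\theta$.

### 2.2 Theory

#### 2.2.1 Symmetry and smoothness

Let $\mathcal P_{<k}$ be the span of the functions $\varphi(T(x))\,q(x)$, where $\varphi$ is arbitrary and $q$ reads fewer than $k$ tokens. Thus $\mathcal P_{<1}$ consists of the bag-of-words functions.

By Young's rule (Sagan, 2001), $\mathcal P_{<k}$ is the sum of the isotypic components whose partition $\lambda$ has *level* $L-\lambda_1<k$. Irreps of level $k$ have dimension of order $L^k$. We use this description only to interpret the results.

An admissible kernel depends only on the co-occurrence table $n(x,x')=X^\top X'$.

**Proposition 2.1.** *Fix $m\ge1$ and $\epsilon>0$. Let $K$ be admissible, let $t,t'$ be types, and let $\bar n$ be a real $V\times V$ matrix with entries in $[\epsilon L,L]$. There is a polynomial $G$ of degree less than $m$, with coefficients bounded by $C$, such that*
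$$|K(x,x')-G(n/L)|\le C\big(\|n-\bar n\|/L\big)^m$$
*for all $x,x'$ of types $t,t'$.*

The proof is in Appendix A. No regularity of $K$ is assumed, and $G$ may depend on the types in any way.

#### 2.2.2 Learnability

**Theorem 2.2.** *Let $k\ge1$. Let $\mu$ be a $B$-regular source, or a mixture of $B$-regular sources with identical $k$-point marginals. For every admissible $K$ and every $h$ in its RKHS,*
$$\inf_{q\in\mathcal P_{<k}}\|h-q\|_\mu^2\le CL^{-k}\|h\|_K^2 .$$
*Consequently, by (1), every target satisfies*
$$\sqrt{\mathcal R}\ \ge\ \inf_{q\in\mathcal P_{<k}}\sqrt{\mathbb E(g-q(x))^2}-C\sqrt{\frac{N}{\sigma^2L^k}} .$$

The error is measured on the actual data, which need be neither symmetric nor stationary. The proof is in Appendices B and C.

For the converse, write a polynomial as $q=\sum_{j\le d}\langle c_j,X^{\otimes j}\rangle$, and define its *cost* as $\sum_jL^j\|c_j\|^2$.

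**Proposition 2.3.** *Fix $k\ge0$. Let the data be a mixture of $B$-regular sources. Let $q$ have bounded degree, $\sum_j\|c_j\|_1=O(1)$ and cost $O(L^k)$. If $N\gg L^k$, then $K_\star$ with $\sigma^2=(N/L^k)^{1/2}$ has*
$$\mathcal R\le\mathbb E(g-q(x))^2+o(1).$$

A product of $k$ fixed tokens costs $L^k$. Its average over all shifts costs only $O(L^{k-1})$. On one source that average is nearly constant, but on a mixture it carries information about $\theta$. This accounts for the different exponents below.

## 3. Results

### 3.1 Next-Token Prediction

Number the tokens backwards, so that $x_1$ is the most recent. The learner sees $x_1,\dots,x_L$. The target may be any fixed function $g$ of the infinite past with $|g|\le1$, such as the conditional probability of a given next token. Define
$$\mathcal E_k=\inf\big\{\mathbb E(g-q)^2:\ q\text{ is a polynomial of degree}<k\text{ in finitely many one-hot entries}\big\}.$$

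**Theorem 3.1.** *Let the data come from a stationary HMM with a primitive transition matrix and positive emission probabilities. For every $k\ge1$,*
$$L^{k-1}\ll N\ll L^k\quad\Longrightarrow\quad\mathcal R^*(N)\to\mathcal E_k .$$
*The limit is attained by $K_\star$.*

On these plateaus, no choice of depth, activation or temperature improves on one softmax block. If all $\mathcal E_k$ are positive, the risk cannot vanish with polynomially many samples.

### 3.2 Mixtures and In-Context Learning

Mixtures of HMMs are a standard model of in-context learning (Xie et al., 2022). On mixtures, the dimension of an irrep is replaced by roughly its square root.

**Theorem 3.2.** *Let $k\ge1$.*

*(a) If $\mu$ is a mixture of homogeneous $B$-regular sources, then for every admissible $K$,*
$$\inf_{q\in\mathcal P_{<k}}\|h-q\|_\mu^2\le CL^{-\lceil k/2\rceil}\|h\|_K^2 .$$

*(b) The exponent is sharp. For $V=2$ and $4\mid L$, there is such a mixture and a target with $\inf_{q\in\mathcal P_{<k}}\mathbb E(g-q)^2\ge c$, for which $K_\star$ has vanishing risk whenever $N\gg L^{\lceil k/2\rceil}$.*

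Now fix a prior on stationary sources and a target $g=g(\theta)$. Let $\mathcal F_k$ be the $\sigma$-field generated by all $k$-point probabilities $P_\theta(x_{a_1}=u_1,\dots,x_{a_k}=u_k)$. Put
$$\mathcal V_k=\mathbb E\operatorname{Var}(g\mid\mathcal F_k).$$

**Theorem 3.3.** *Suppose the sources are stationary and $B$-regular with a common $B$.*

*(a) If $N\ll L^k$, then $\liminf\mathcal R^*(N)\ge\mathcal V_k$ for $k\ge2$, and $\liminf\mathcal R^*(N)\ge c\,\mathcal V_1$ for $k=1$.*

*(b) Suppose $g$ is a finite sum of terms, each a $(k+1)$-point probability times a continuous function of the one-token marginal. If $N\gg L^k$, then $K_\star$ has vanishing risk.*

**Induction heads.** Draw a Markov transition matrix $Q$, with entries at least $\epsilon$, for each sequence. An induction head estimates
$$Q(u,v)=P_\theta(x_1=u,x_2=v)/P_\theta(x_1=u)$$
from the context (Olsson et al., 2022; Edelman et al., 2024). Suppose this entry is not determined by the stationary law. Then the optimal risk is bounded below for $N\ll L$ and vanishes for $N\gg L$. A bigram count has level 2, so the dimension argument would have suggested $L^2$.

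**Higher orders.** Every exponent occurs. Concatenate independent segments. With equal probability, a segment is one uniform bit, or $k+1$ bits that are uniform subject to having parity $\theta$. Flip each bit independently with probability $1/4$, and take the stationary version. Here $\theta\in\{0,1\}$ is uniform.

Each source is a primitive HMM with positive emissions, and any $k$ of its tokens are uniform. The target $(-1)^\theta$ is a multiple of $\mathbb E_\theta(-1)^{x_1+\dots+x_{k+1}}$. Its threshold is therefore $L^k$.

### 3.3 Finite Neural Networks and Long-Range Correlations

Let $S_L$ act on the weights $w$ of a finite network by permuting its positional encodings. Let $y$ range over a finite set $\mathcal Y$, which may include the query token. Let $G(w;x,y)$ be the per-example gradient, clipped to norm $R$.

Assume that $w_0$ has an invariant law and that $G(\pi w;\pi x,y)=\pi G(w;x,y)$. Both hold for unmasked transformers with i.i.d. positional encodings. Train by
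$$w_{s+1}=(1-\lambda)w_s-\eta\,\mathbb E_{x,y}G(w_s;x,y)+\tau z_s,\qquad z_s\sim\mathcal N(0,I).$$

*Shuffled* data are the pairs $(\pi x,y)$ with $\pi$ uniform. Write $\bar h(x)=\mathbb E_\pi h(\pi x)$. Let $\tilde X$ be $X$ with its column means subtracted.

**Theorem 3.4.** *Consider either of the following cases.*

*(i) The input law $\mu$ is a mixture of homogeneous $B$-regular sources, and $\delta=1/L$.*

*(ii) The input law $\mu$ is any distribution on sequences in which every token has frequency at least $\epsilon$, and*
$$\delta=\frac1L+\frac1L\Big(\sum_{a,b}c_{ab}^2\Big)^{1/2},\qquad c_{ab}=\mathbb E\langle\tilde X_a,\tilde X_b\rangle .$$

*Then $\|h-\bar h\|_\mu^2\le C\delta\|h\|_K^2$ for every admissible $K$. Moreover, the laws of $(w_0,\dots,w_S)$ under real and shuffled training are within total variation distance*
$$C\,\frac{\eta R}{\tau}\sqrt{|\mathcal Y|\,S\,\delta}.$$

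The bound allows feature learning and does not depend on width or depth. In case (i), with $\eta R/\tau$ and $\mathcal Y$ fixed, the two runs are indistinguishable for $S\ll L$.

Case (ii) needs no mixing. For example, $|c_{ab}|\le C(1+|a-b|)^{-\alpha}$ with $\alpha<1/2$ gives $\delta=O(L^{-\alpha})$. Thus a two-point statistic, of the kind that Lavie et al. (2024) measured on WikiText, controls features of every order.

## 4. Discussion

The levels of the symmetric group continue to govern learnability when the data are not symmetric. Dependence within one weakly dependent source does not lower the exponent. Variation of that dependence between sequences can halve it.

Several restrictions remain:

- Our constants depend on the vocabulary size, so we make no numerical claim about natural language.
- The lower bounds involve $N/\sigma^2$ and do not address the ridgeless limit.
- Relative positional encodings, and causal masks beyond one block, break admissibility.
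- We do not describe the transitions at $N\asymp L^k$.
- Theorem 3.3 need not give the exact exponent for targets that are nonlinear in the correlations.
- Our upper bounds use a growing inverse temperature.

### 4.1 Related Works

*Inductive bias.* The dimension bound on symmetric data is due to Lavie et al. (2024). Lavie and Ringel (2024) allow arbitrary training data, but measure learnability on a symmetric auxiliary distribution. Returning to the real distribution requires density ratios, which can be exponential in $L$ for a Markov chain.

Polynomial staircases were established on the sphere and hypercube by Ghorbani et al. (2021) and Mei et al. (2022). Taylor expansion of kernels is an idea of El Karoui (2010). Donhauser et al. (2021) used it to prove a non-sharp polynomial barrier, including the ridgeless case, for rotation-invariant kernels with a local power series on linear images of independent coordinates.

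*Understanding transformers.* Edelman et al. (2024) observed a unigram stage before induction heads form. Lavie et al. (2026) give a Bayesian feature-learning theory of copy heads on i.i.d. tokens. The trajectory comparison in Theorem 3.4 is due to Abbe and Sandon (2020) and Abbe and Boix-Adserà (2022). The latter's symmetry bound assumes an invariant input distribution. Our contribution is the estimate that replaces this assumption.

*Techniques.* Proposition 2.1 is a discrete relative of the regularity implied by the theorem of Schoenberg (1942). Its proof uses a decomposition in the style of Efron and Stein (1981). Related spectral estimates for sequences of fixed type appear in Braverman et al. (2021).

Cumulant conditions like (R1) are classical (Saulis and Statulevičius, 1991), as are Wick expansions for dependent variables (Giraitis and Surgailis, 1986). The leave-one-out argument in Appendix D follows Zhang (2003).

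## References

- Abbe, E. and Boix-Adserà, E. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
- Abbe, E. and Sandon, C. On the universality of deep learning. NeurIPS, 2020.
- Braverman, M., Khot, S., Lifshitz, N., and Minzer, D. An invariance principle for the multi-slice, with applications. FOCS, 2021.
- Donhauser, K., Wu, M., and Yang, F. How rotational invariance of common kernels prevents generalization in high dimensions. ICML, 2021.
- Edelman, E. et al. The evolution of statistical induction heads: in-context learning Markov chains. NeurIPS, 2024.
- Efron, B. and Stein, C. The jackknife estimate of variance. Ann. Statist., 1981.
- El Karoui, N. The spectrum of kernel random matrices. Ann. Statist., 2010.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
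- Giraitis, L. and Surgailis, D. Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*, 1986.
- Hron, J., Bahri, Y., Sohl-Dickstein, J., and Novak, R. Infinite attention: NNGP and NTK for deep attention networks. ICML, 2020.
- Lavie, I., Gur-Ari, G., and Ringel, Z. Towards understanding inductive bias in transformers: a view from infinity. ICML, 2024.
- Lavie, I. and Ringel, Z. Demystifying spectral bias on real-world data. arXiv:2406.02663, 2024.
- Lavie, I. et al. Phase transitions in attention: a Bayesian theory of copy head emergence. arXiv:2606.12058, 2026.
- Leadbetter, M. R., Lindgren, G., and Rootzén, H. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
- Mei, S., Misiakiewicz, T., and Montanari, A. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. Appl. Comput. Harmon. Anal., 2022.
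- Olsson, C. et al. In-context learning and induction heads. arXiv:2209.11895, 2022.
- Sagan, B. E. *The Symmetric Group*. Springer, 2001.
- Saulis, L. and Statulevičius, V. *Limit Theorems for Large Deviations*. Kluwer, 1991.
- Schoenberg, I. J. Positive definite functions on spheres. Duke Math. J., 1942.
- Xie, S. M., Raghunathan, A., Liang, P., and Ma, T. An explanation of in-context learning as implicit Bayesian inference. ICLR, 2022.
- Zhang, T. Leave-one-out bounds for kernel methods. Neural Computation, 2003.

## Appendix A. Smoothness of Invariant Kernels

Throughout the appendices $L$ is large. Bounded $L$ is absorbed into the constants.

Write $K(x,x')=F(n)$. For $u,v\ge1$, the *move* $e_{uv}$ adds one to the entries $(u,v)$ and $(0,0)$, and subtracts one from $(u,0)$ and $(0,v)$. Put $\Delta_eF(n)=F(n+e)-F(n)$.

**Lemma A.1.** *There is $\varrho=\varrho(V)<1$ such that, if all entries of $n$ are at least $\ell\ge m$, then*
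$$|\Delta_{e_1}\cdots\Delta_{e_m}F(n)|\le\Big(\frac2{1-\varrho}\Big)^m\binom\ell m^{-1}.$$

*Proof.* Let $\psi(x)=K(\cdot,x)$. Invariance gives an orthogonal representation $U$ with $U_\pi\psi(x)=\psi(\pi x)$.

Take $x,x'$ with table $n$. Choose $\ell$ disjoint *grids* of positions, each containing one position with $(x_a,x'_a)=(u,v)$ for every pair $(u,v)$. For grid $i$, define three orthogonal projections:

- $A_i$ averages $U$ over the permutations of the grid that fix $x$;
- $B_i$ averages over those that fix $x'$;
- $E_i$ averages over all permutations of the grid.

Operators from different grids commute, and $E_i$ commutes with every permutation of its own grid.

Row and column permutations together generate the symmetric group of a grid. In each of its finitely many nontrivial irreps, the ranges of $A_i$ and $B_i$ therefore meet only at zero. Hence $\|A_iB_i(1-E_i)\|_{\rm op}\le\varrho(V)<1$.

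The move $e_{uv}$ is realized in any grid by swapping, in $x'$, the positions labelled $(u,0)$ and $(0,v)$. Realize $e_1,\dots,e_m$ by transpositions $\tau_1,\dots,\tau_m$ in distinct grids $i_1,\dots,i_m$. Since $A_i$ fixes $\psi(x)$ and $B_i$ fixes $\psi(x')$,
$$\Delta_{e_1}\cdots\Delta_{e_m}F(n)=\Big\langle\psi(x),\ \prod_{s=1}^mA_{i_s}(U_{\tau_s}-1)B_{i_s}\prod_{i\notin\{i_1,\dots,i_m\}}A_iB_i\ \psi(x')\Big\rangle .$$

Decompose the space by the orthogonal projections $\Pi_S=\prod_{i\in S}(1-E_i)\prod_{i\notin S}E_i$. On the range of $\Pi_S$, the displayed operator vanishes unless every $i_s$ lies in $S$. In that case its norm is at most $2^m\varrho^{|S|-m}$.

The left side does not depend on which grids were chosen. Averaging over that choice bounds its absolute value by
$$2^m\binom\ell m^{-1}\sum_S\binom{|S|}m\varrho^{|S|-m}\,\|\Pi_S\psi(x)\|\,\|\Pi_S\psi(x')\| .$$
Finally, $\binom sm\varrho^{s-m}\le(1-\varrho)^{-m}$, and $\sum_S\|\Pi_S\psi(x)\|\|\Pi_S\psi(x')\|\le1$ by Cauchy–Schwarz. ∎

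*Proof of Proposition 2.1.* Among tables with the given margins, let $n^*$ be nearest to $\bar n$. Then $\|n-n^*\|\le2\|n-\bar n\|$. If an entry of $n^*$ is below $\epsilon L/2$, then every such $n$ is at distance at least $\epsilon L/2$ from $\bar n$, and $G=0$ works.

Otherwise write $n=n^*+\sum_{u,v\ge1}z_{uv}e_{uv}$ and take the Newton polynomial
$$G=\sum_{|\alpha|<m}\binom z\alpha\Delta^\alpha F(n^*).$$
By Lemma A.1, it has bounded coefficients as a polynomial in $n/L$.

All differences of $F-G$ of order below $m$ vanish at $n^*$. Its differences of order $m$ are $O(L^{-m})$ on $\|z\|_1\le\epsilon L/4$. Summing $m$ times along monotone lattice paths gives $|F-G|\le C(\|z\|_1/L)^m$ there. Outside this region the same bound holds because $F$ and $G$ are bounded. ∎

## Appendix B. Polynomials on a Fixed Type

Fix a $B$-regular source. For a tensor $A$, let $[A]$ be the largest sum of absolute values of its entries when one index is held fixed. Then $\|A\|\le\sqrt{VL}\,[A]$. If $A$ is viewed as a matrix with at least one row slot and one column slot, Schur's test gives $\|A\|_{\rm op}\le[A]$.

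By (R1), the series $\Lambda(z)=\sum_{j\ge2}\langle\kappa_j,z^{\otimes j}\rangle/j!$ converges for complex $\|z\|_\infty\le\rho:=1/(2B)$. There $e^{\Lambda(z)}=\mathbb Ee^{\langle z,\xi\rangle}$. With $\kappa_1=0$, termwise estimation gives, for each fixed $b\ge1$,
$$|\Lambda(z)|\le CL\|z\|_\infty^2,\qquad[\nabla^b\Lambda(z)]\le C,\qquad[\nabla^b\Lambda(z)-\kappa_b]\le C\|z\|_\infty .\tag{2}$$
For real $z$ with $\|z\|_\infty\le1$, it follows that
$$\mathbb E|\langle z,\xi\rangle|^m\le CL^{m/2}.\tag{3}$$

Call $x$ *balanced* if every token has frequency at least $1/(2B)$. By (2) and Chernoff's bound, this fails with probability at most $Ce^{-cL}$.

**Fourier inversion.** Identify $\zeta\in\mathbb C^{V-1}$ with the array $z_{a,u}=\zeta_u$, where $\zeta_0=0$. Then $\langle\zeta,\xi\rangle=\zeta\cdot(T-\mathbb ET)$. Below we always take
$$\|\operatorname{Re}\zeta\|\le L^{-1/2},\qquad\omega=\operatorname{Im}\zeta\in[-\pi,\pi]^{V-1},\qquad\Omega=1+\sqrt L\|\omega\| .$$

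If $F$ is a bounded function of boundedly many tokens, then
$$|\mathbb E[e^{\langle\zeta,\xi\rangle}F]|\le Ce^{-cL\|\omega\|^2}.\tag{4}$$
To see this, condition on the latent variable in (R2) and on the tokens that $F$ reads. Each remaining position in the set of (R2) contributes a factor of modulus at most $e^{-c\|\omega\|^2}$ times its value at $\omega=0$. Then use $\mathbb Ee^{\langle\operatorname{Re}\zeta,\xi\rangle}\le C$.

Put $\mathbf 1_t=\mathbf 1\{T=t\}$, $s=(t-\mathbb ET)/\sqrt L$ and $\gamma(t)=L^{-(V-1)/2}e^{-\|s\|}$. Note that $\sum_t\gamma(t)\le C$.

**Lemma B.1.** *Let $\nu$ be a regular source, or the difference of two with the same one-token marginals. Let $F$ be a tensor with polynomially many entries, each as in (4), and let $A\ge L^{-C}$. Suppose that*
$$\|\nu(e^{\langle\zeta,\xi\rangle}F)\|\le A\,\Omega^Ce^{-cL\|\omega\|^2}\qquad\text{for }\|\zeta\|_\infty\le\rho,$$
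*in Euclidean or operator norm. Then $\|\nu(\mathbf 1_tF)\|\le CA\gamma(t)$ in the same norm.*

*Proof.* Take $\operatorname{Re}\zeta=s/(\|s\|\sqrt L)$, or zero if $s=0$. Then
$$\nu(\mathbf 1_tF)=\frac{e^{-\|s\|}}{(2\pi)^{V-1}}\int e^{-i\omega\cdot(t-\mathbb ET)}\,\nu(e^{\langle\zeta,\xi\rangle}F)\,d\omega .$$
The region $\|\zeta\|_\infty\le\rho$ contributes at most $CAL^{-(V-1)/2}$ to the integral. By (4), the rest contributes at most $L^Ce^{-cL}$. ∎

Define the Wick tensors $W_d$ by $e^{\langle z,\xi\rangle-\Lambda(z)}=\sum_d\langle W_d,z^{\otimes d}\rangle/d!$. The entries of $W_d$ are polynomials of degree at most $d$ in $\xi$. Their coefficients depend only on the $d$-point marginals.

**Lemma B.2.** *For fixed $d$ and every $f$, $\ \sum_t\|\mathbb E[f\mathbf 1_tW_d]\|\le C\|f\|_P$.*

*Proof.* The matrix $\mathbb E[e^{\langle\zeta,\xi\rangle}W_dW_d^\top]$ equals
$$\nabla_z^d\nabla_{z'}^d\exp\big(\Lambda(\zeta+z+z')-\Lambda(z)-\Lambda(z')\big)\Big|_{z=z'=0}.$$
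This is $e^{\Lambda(\zeta)}$ times a sum, over partitions of the $2d$ slots, of tensor products with one factor per block.

A block of size $b$ that meets both sides contributes $\nabla^b\Lambda(\zeta)$, of operator norm at most $C$. A block on one side contributes $\nabla^b\Lambda(\zeta)-\kappa_b$, of Euclidean norm at most $C\sqrt L\|\zeta\|_\infty\le C\Omega$.

Operator norms multiply under tensor products. So (4) and Lemma B.1 give $\|\mathbb E[\mathbf 1_tW_dW_d^\top]\|_{\rm op}\le C\gamma(t)$. Hence
$$\|\mathbb E[f\mathbf 1_tW_d]\|\le C\|f\mathbf 1_t\|_P\sqrt{\gamma(t)}.$$
Sum over $t$ by Cauchy–Schwarz. ∎

Multiplying the generating function of $W_d$ by $e^{\Lambda(z)}$ shows that $\xi^{\otimes j}$ is a sum of boundedly many terms of the following form, up to the order of the slots:
$$\Xi=W_d\otimes\kappa_{b_1}\otimes\dots\otimes\kappa_{b_r},\qquad b_i\ge2,\quad d+\sum_ib_i=j .$$
Define the *weight* of such a term as $\operatorname{wt}\Xi=d+\sum_i(b_i-1)=j-r$. Since $\|\kappa_b\|\le C\sqrt L$, Lemma B.2 gives
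$$\sum_tL^{-j/2}\|\mathbb E[f\mathbf 1_t\Xi]\|\le CL^{-\operatorname{wt}\Xi/2}\|f\|_P,\qquad\operatorname{wt}\Xi\ge\lceil j/2\rceil .\tag{5}$$

## Appendix C. Proof of Theorem 2.2

Write $\langle f,Kf\rangle=\mathbb E[f(x)K(x,x')f(x')]$ for independent $x,x'\sim\mu$. Let $f$ be the component of $h$ orthogonal to $\mathcal P_{<k}$ in $L^2(\mu)$. The reproducing property gives
$$\|f\|_\mu^2=\mathbb E[fh]\le\|h\|_K\langle f,Kf\rangle^{1/2}.\tag{6}$$
It therefore suffices to prove $\langle f,Kf\rangle\le CL^{-k}\|f\|_\mu^2$.

All sources in the mixture share $\mathbb EX$. Apply Proposition 2.1 with $m=2k$ and $\bar n=(\mathbb EX)^\top\mathbb EX$, whose entries are at least $L/B^2$.

We have $n-\bar n=\xi^\top X'+(\mathbb EX)^\top\xi'$. Applying (3) to each term gives $\mathbb E\|n-\bar n\|^{4k}\le CL^{2k}$. The remainder thus has Hilbert–Schmidt norm at most $CL^{-k}$ on $L^2(\mu)$.

A monomial of degree $j$ in $n/L$ is an inner product between sub-tensors of $L^{-j/2}X^{\otimes j}$ and $L^{-j/2}X'^{\otimes j}$. Its coefficient is a bounded function of $(t,t')$. The polynomial part therefore contributes at most
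$$C\sum_{j<2k}\Big(\sum_tL^{-j/2}\|\mathbb E_\mu[f\mathbf 1_tX^{\otimes j}]\|\Big)^2 .$$
Since $X=\mathbb EX+\xi$ and $\|\mathbb EX\|\le\sqrt L$, we may replace $X$ by $\xi$ in this bound, at the cost of a constant.

Expand $\xi^{\otimes j}$ into the terms $\Xi$ under each source.

- If $\operatorname{wt}\Xi<k$, then $d<k$ and every $b_i\le k$. The term is then the same for all the sources, and the entries of $\mathbf 1_t\Xi$ lie in $\mathcal P_{<k}$. Its contribution vanishes by orthogonality.
- If $\operatorname{wt}\Xi\ge k$, integrate (5) over the mixture. By Jensen's inequality, the term contributes at most $CL^{-k/2}\|f\|_\mu$ inside the square.

This proves the theorem. ∎

## Appendix D. The Softmax Block

We prove Proposition 2.3. All $o(1)$ terms below are uniform over balanced $x$.

We use two standard facts about $M$ independent standard Gaussians (Leadbetter et al., 1983). Their maximum is $\sqrt{2\log M}+o(1)$ in probability. The gap between the two largest, multiplied by $\sqrt{2\log M}$, converges in law to an exponential variable.

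Let $u^*$ maximize $Z_u$. Let $a^*(x)$ maximize $Z'_a$ among the positions with $x_a=u^*$. By the two facts, with probability $1-o(1)$ the value $Z_{x_a}+Z'_a$ at $a^*$ exceeds all others by $2/\log L$. Since $\beta=\log^2L$, it follows that $\mathbb E[1-A_{a^*}]=o(1)$. In particular, $v_x=2-o(1)$.

The events $\mathcal O_{a,u}=\{Z'_a=\max_bZ'_b,\ u^*=u\}$ are disjoint, and each has probability $1/(VL)$. Set
$$\chi_{a,u}(x)=\mathbb E[A_a(x)\mid\mathcal O_{a,u}].$$
On $\mathcal O_{a,u}$, we have $a^*=a$ exactly when $x_a=u$. Hence $|\chi_{a,u}-X_{a,u}|\le\mathbb E[1-A_{a^*}\mid\mathcal O_{a,u}]$.

The right side is the same for all positions carrying the token $x_a$, and there are at least $L/(2B)$ of them. It is therefore at most $2BV\,\mathbb E[1-A_{a^*}]=o(1)$.

Drop the positive semidefinite token term from $K_{\rm att}$, and apply Bessel's inequality to the events $\mathcal O_{a,u}$. As kernels,
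$$K_{\rm att}(x,x')\succeq(VL)^{-1}\langle\chi(x),\chi(x')\rangle .$$
By the Schur product theorem, this ordering passes to powers. Thus
$$h(x)=\sum_{j\le d}\frac{b_j(v_x)}{b_j(2)}\langle c_j,\chi(x)^{\otimes j}\rangle\qquad\text{satisfies}\qquad\|h\|_{K_\star}^2\le\sum_{j\le d}\frac{(VL)^j\|c_j\|^2}{b_j(2)^2}=O(L^k).$$
The function $h$ is bounded, because $v_x\in[1/V,2]$ and $\sum_j\|c_j\|_1=O(1)$. It equals $q+o(1)$ on balanced inputs. So $\|h-q\|_\mu\to0$.

Now fit $N+1$ samples, with Gram matrix $\mathbf K$. The $i$th leave-one-out residual equals the $i$th training residual divided by
$$\sigma^2[(\mathbf K+\sigma^2I)^{-1}]_{ii}\ge\frac{\sigma^2}{1+\sigma^2}.$$
Exchangeability of the samples, and comparison of the training objective with $h$, give
$$\mathbb E(y-\hat f(x))^2\le(1+\sigma^{-2})^2\Big(\mathbb E(y-h(x))^2+\frac{\sigma^2\|h\|_{K_\star}^2}{N+1}\Big).$$
Our ridge satisfies $\sigma^2\to\infty$ and $\sigma^2L^k/N\to0$. Subtracting $\mathbb E(y-g)^2$ from both sides finishes the proof. ∎

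## Appendix E. Proof of Theorem 3.1

The reversed process is again a primitive HMM with positive emissions, so it is regular. A fixed polynomial of degree below $k$ costs $O(L^{k-1})$. Proposition 2.3 thus gives $\limsup\mathcal R\le\mathcal E_k$ for $K_\star$.

For the lower bound, let $q_L$ be the projection of $g$ onto $\mathcal P_{<k}$ at length $L$, in $L^2(P)$ on infinite sequences. By Theorem 2.2, it suffices to show $\liminf\|g-q_L\|_P^2\ge\mathcal E_k$. By weak compactness, it is enough to prove that every weak subsequential limit $q$ of $q_L$ is a norm limit of polynomials of degree below $k$.

Let $\epsilon$ be the smallest emission probability. Given all other tokens, each token takes each value with probability at least $\epsilon$. So the transpositions $\tau_{ab}$, and the operators $R_{a,v}$ that substitute $v$ for $x_a$, are uniformly bounded on $L^2(P)$.

**Step 1: the $k$th differences of $q$ vanish.** For $2k$ distinct positions, $\prod_{i=1}^k(1-\tau_{a_ib_i})$ annihilates $\mathcal P_{<k}$, because each spanning function is fixed by one of the transpositions. Hence it annihilates $q$.

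Fix tokens $v_1,\dots,v_k$. Let $I_b$ be the indicator that $x_{b_i}=v_i$ for all $i$, and send all $b_i\to\infty$. On a function of finitely many tokens, the operators
$$I_b\prod_i(1-\tau_{a_ib_i})\qquad\text{and}\qquad I_b\prod_i(1-R_{a_i,v_i})$$
eventually agree. By density and uniform boundedness, $F=\prod_i(1-R_{a_i,v_i})q$ satisfies $\|I_bF\|_P\to0$.

On the other hand, $\liminf\|I_bF\|_P^2\ge\epsilon^k\|F\|_P^2$. This holds for functions of finitely many tokens, and extends by density. Therefore $F=0$.

**Step 2: approximation.** Choose $m$ such that the $m$th power of the transition matrix is positive. For words $\mathsf w,\mathsf w'$, replace the first $m$ symbols of $\mathsf w'$ by wildcards, leaving a suffix $\mathsf w''$. Then
$$P(\mathsf w\mathsf w')\ge\epsilon^mP(\mathsf w\ast^m\mathsf w'')\ge c\,P(\mathsf w)P(\mathsf w'')\ge c\,P(\mathsf w)P(\mathsf w').$$
So $P_{\le l}\otimes P_{>l}\le CP$ for every $l$.

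The operators $S_lf(x)=\int f(x_{\le l},x')\,dP_{>l}(x')$ are therefore uniformly bounded. They eventually fix every function of finitely many tokens, so $S_lq\to q$.

For $a\le l$, the operator $S_l$ commutes with $R_{a,v}$. By Step 1, all $k$th differences of $S_lq$ in distinct positions vanish. Expanding $1=\prod_{a\le l}\big(R_{a,0}+(1-R_{a,0})\big)$ writes $S_lq$ as a sum of functions of fewer than $k$ tokens. This is a polynomial of degree below $k$. ∎

## Appendix F. Mixtures

### F.1 Expansion around independence

Put $D=\tilde X^\top\tilde X'/L$. For balanced inputs, apply Proposition 2.1 with $\bar n$ equal to the outer product of the two full count vectors, divided by $L$. Then $n-\bar n=LD$, so
$$K(x,x')=\sum_{j<m}\langle a_j(t,t'),D^{\otimes j}\rangle+O(\|D\|^m),\qquad\|a_j\|\le C.\tag{7}$$
For unbalanced pairs, set $a_j=0$.

Let $\mu$ be a mixture of homogeneous regular sources. Under each source, $\tilde X$ is the image of $\xi$ under the orthogonal projection that centres columns. Hence $D=\xi^\top\tilde X'/L$, and (3) gives $\mathbb E\|D\|^{2m}\le CL^{-m}$.

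As in Appendix C, every $f$ then satisfies
$$\langle f,Kf\rangle\le CL^{-m/2}\|f\|_\mu^2+\max|a_0|\,M_0^2+C\sum_{j=1}^{m-1}M_j^2,\qquad M_j=\sum_tL^{-j/2}\|\mathbb E_\mu[f\mathbf 1_t\tilde X^{\otimes j}]\| .\tag{8}$$
Integrating (5) over the mixture gives
$$M_j^2\le CL^{-\lceil j/2\rceil}\|f\|_\mu^2 .\tag{9}$$

We also need the kernel $K^\circ$ with feature map $\psi-\bar\psi$, where $\bar\psi(x)=\mathbb E_\pi\psi(\pi x)$. It is admissible, and
$$|\mathbb E_\mu[f(h-\bar h)]|\le\|h\|_K\langle f,K^\circ f\rangle^{1/2}.\tag{10}$$

Average (7) for $K^\circ$, with $m\ge2$, over permutations of $x'$. The left side and the linear term average to zero. Also $\|D\|\le1$ and $\mathbb E_\pi\|D\|^2\le1/(L-1)$. Therefore
$$|a_0|\le C/L\qquad\text{for }K^\circ.\tag{11}$$
Equations (8)–(11), with $m=2$, now give
$$\|K^\circ\|_{{\rm op},\mu}\le C/L,\qquad\|h-\bar h\|_\mu^2\le CL^{-1}\|h\|_K^2 .\tag{12}$$

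### F.2 Proof of Theorem 3.2

(a) If $f\perp\mathcal P_{<k}$, then $M_j=0$ for $j<k$. Apply (8) with $m=2\lceil k/2\rceil$, then (9) and (6).

(b) Put $r=\lceil k/2\rceil$. Let $\theta$ be uniform on $[-\frac12,\frac12]$, let $y=g=\theta^r$, and set
$$P_\theta(x)=2^{-L}\prod_{i=1}^{L/4}(1+\theta\varphi_i(x)),\qquad\varphi_i=(x_{4i-3}-x_{4i-2})(x_{4i-1}-x_{4i}).$$
These sources are homogeneous and regular, and $\mathbb E_\theta\varphi_i=\theta/4$. The polynomial $(16L^{-1}\sum_i\varphi_i)^r$ has cost $O(L^r)$ and coefficients of bounded total absolute value. It converges to $g$ in mean square, so Proposition 2.3 applies.

Now take a spanning function $q$ of $\mathcal P_{<k}$. A product of at least $r$ distinct factors $\varphi_i$ involves at least $k$ disjoint pairs of positions. The function $q$ is invariant under swapping one of these pairs, while the product changes sign. The two are therefore orthogonal under the uniform measure.

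It follows that $\mathbb E_\theta q$ is a polynomial in $\theta$ of degree below $r$, for every $q\in\mathcal P_{<k}$. Jensen's inequality gives
$$\mathbb E(q-g)^2\ge\mathbb E(\mathbb E_\theta q-\theta^r)^2\ge c .\qquad∎$$

### F.3 Two sources with equal marginals

**Lemma F.1.** *Let $P,P'$ be homogeneous $B$-regular sources with the same $k$-point marginals. Put $\nu=P-P'$ and $\mu=(P+P')/2$. For $0<\varepsilon\le1$,*
$$|\nu(h)|\le C\big(\sqrt\varepsilon+\varepsilon^{-1}L^{-(k-1)/2}\big)\|h\|_\mu+C\varepsilon^{-1}L^{-k/2}\|h\|_K .$$
*Moreover, $\sum_t\min\{P(T=t),P'(T=t)\}\ge c$.*

*Proof.* The series $\Lambda-\Lambda'$ starts at order $k+1$, and $\|\zeta\|_\infty\le\Omega/\sqrt L$. For $\|\zeta\|_\infty\le\rho$ and fixed $b\ge1$, (R1) gives the following bounds at $\zeta$:
$$|\Lambda-\Lambda'|\le C\Omega^{k+1}L^{-(k-1)/2},$$
$$L^{-b/2}\|\nabla^b(\Lambda-\Lambda')\|\le CL^{(1-b)/2}\|\zeta\|_\infty^{(k+1-b)_+}\le C\Omega^kL^{-k/2},$$
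$$L^{-b/2}\big(\|\nabla^b\Lambda\|+\|\nabla^b\Lambda'\|\big)\le C\Omega L^{-1/2}.$$

Expand $\nu(e^{\langle\zeta,\xi\rangle}\xi^{\otimes j})=\nabla^j(e^\Lambda-e^{\Lambda'})$ over set partitions, and telescope. In each resulting term, either a derivative of $\Lambda-\Lambda'$ appears, or $e^\Lambda-e^{\Lambda'}$ appears. If $j\ge1$, the latter is multiplied by at least one derivative, which supplies another factor $L^{-1/2}$.

Use $|e^\Lambda-e^{\Lambda'}|\le|\Lambda-\Lambda'|\max(|e^\Lambda|,|e^{\Lambda'}|)$, then (4) and Lemma B.1. This yields
$$|\nu(\mathbf 1_t)|\le CL^{-(k-1)/2}\gamma(t),\qquad L^{-j/2}\|\nu(\mathbf 1_t\xi^{\otimes j})\|\le CL^{-k/2}\gamma(t)\quad(j\ge1).\tag{13}$$

Let $I$ be the indicator that $T$ lies in $\{t:\mu(T=t)\ge\varepsilon\gamma(t)\}$. Then $\mu(1-I)\le C\varepsilon$. We split $\nu(h)$ into three parts.

First, Cauchy–Schwarz gives $|\nu((1-I)h)|\le C\sqrt\varepsilon\,\|h\|_\mu$.

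Second, apply (8) to $K^\circ$, with $m=2k$ and $f=I\,d\nu/d\mu$, which is bounded by 2. By (11) and (13), every term is $O(L^{-k})$. So (10) gives
$$|\nu(I(h-\bar h))|\le CL^{-k/2}\|h\|_K .$$

Third, $\bar h$ is a function of $T$. By (13) and (12),
$$|\nu(I\bar h)|\le C\varepsilon^{-1}L^{-(k-1)/2}\|\bar h\|_\mu\le C\varepsilon^{-1}L^{-(k-1)/2}\big(\|h\|_\mu+L^{-1/2}\|h\|_K\big).$$
Adding the three parts proves the first claim.

For the second claim, Parseval's identity expresses $\sum_tP(T=t)P'(T=t)$ as an integral of the product of one centred characteristic function and the conjugate of the other. On $\|\omega\|\le L^{-2/5}$,
$$\Lambda(i\omega)=-\tfrac12\operatorname{Var}(\omega\cdot T)+o(1),\qquad\operatorname{Var}(\omega\cdot T)\le CL\|\omega\|^2,$$
and likewise for $P'$. There the integrand has real part at least $\frac12e^{-CL\|\omega\|^2}$. By (4), the rest of the integral is $O(e^{-cL^{1/5}})$.

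The sum is therefore at least $cL^{-(V-1)/2}$. By Lemma B.1, each probability is at most $CL^{-(V-1)/2}$. The claim follows from $\min(p,p')=pp'/\max(p,p')$. ∎

### F.4 Proof of Theorem 3.3

(a) Draw $\theta,\theta'$ independently given $\mathcal F_k$, and independently of the training set. Their sources have the same $k$-point marginals. We may assume $\mathcal R\le2$, so that $\mathbb E\|\hat f\|_\mu^2\le C$.

Let $k\ge2$, and put $u(\theta)=\mathbb E_\theta\hat f$. Lemma F.1 and (1) give
$$\mathbb E\operatorname{Var}(u\mid\mathcal F_k)=\tfrac12\mathbb E(u(\theta)-u(\theta'))^2\le C\varepsilon+C\varepsilon^{-2}\big(L^{1-k}+NL^{-k}\big),$$
where the variance is taken for a fixed training set. Letting $L\to\infty$ and then $\varepsilon\to0$ shows that this tends to zero. Since $\mathcal R\ge\mathbb E(u-g)^2$, projecting away the $\mathcal F_k$-measurable functions gives $\sqrt{\mathcal R}\ge\sqrt{\mathcal V_k}-o(1)$.

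For $k=1$, (12) lets us replace $\hat f$ by its symmetrization $\bar f$, with error $o(1)$. This is a function of $T$. By the second claim of Lemma F.1,
$$\mathbb E_\theta(\bar f-g(\theta))^2+\mathbb E_{\theta'}(\bar f-g(\theta'))^2\ge\tfrac c2\big(g(\theta)-g(\theta')\big)^2 .$$
Taking expectations proves the bound.

(b) Approximate the continuous functions uniformly by polynomials. Replace every probability by the corresponding empirical frequency, averaged over shifts.

These frequencies have variance $O(1/L)$. Indeed, the covariance of two token products is a sum of products of cumulants, one of which links the two, and (R1) makes this summable over shifts.

A one-token frequency costs $1$, and a $(k+1)$-point frequency costs $O(L^k)$. Costs multiply for products of homogeneous polynomials. Apply Proposition 2.3, and let the approximation error tend to zero. ∎

## Appendix G. Proof of Theorem 3.4

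We first show that $\|K^\circ\|_{{\rm op},\mu}\le C\delta$. Case (i) is (12).

In case (ii), (7) and (11) hold with constants depending on $\epsilon$, and give $|K^\circ|\le C(\|D\|+1/L)$. Also,
$$\|D\|^2=L^{-2}\sum_{a,b}\langle\tilde X_a,\tilde X_b\rangle\langle\tilde X'_a,\tilde X'_b\rangle,\qquad\text{so}\qquad\mathbb E\|D\|^2=L^{-2}\sum_{a,b}c_{ab}^2 .$$
Thus even the Hilbert–Schmidt norm of $K^\circ$ is at most $C\delta$. The bound on $h-\bar h$ follows from (10).

Under shuffled training, the law of $w_s$ is invariant, by induction on $s$. So for each step $s$ and label $y$,
$$K_{s,y}(x,x')=R^{-2}\,\mathbb E_{w_s}\langle G(w_s;x,y),G(w_s;x',y)\rangle$$
is admissible. Let $f_y(x)=\Pr(y\mid x)$, so that $\sum_y\|f_y\|_\mu^2\le1$.

The real and shuffled population gradients at $w_s$ differ by $\sum_y\mathbb E_\mu[f_y(G-\bar G)]$, where the bar averages over permutations of $x$. Under shuffled training, the expected squared norm of this difference is at most
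$$|\mathcal Y|R^2\sum_y\langle f_y,K_{s,y}^\circ f_y\rangle\le C|\mathcal Y|R^2\delta .$$
By the chain rule for Gaussian transitions, the relative entropy of the shuffled trajectory with respect to the real one is at most $C|\mathcal Y|S\delta\,\eta^2R^2/\tau^2$. Pinsker's inequality finishes the proof. ∎

## Appendix H. Regularity of the Datasets

**Condition (R2).** For an HMM with positive emissions, condition on the hidden path. For a Markov chain, condition on the tokens at odd positions. For independent blocks, condition on all but the last token of each block.

**Condition (R1).** Let $Q$ be the primitive hidden transition matrix. It is a strict contraction on complex row vectors of sum zero, in a suitable norm. For Markov chains with entries at least $\epsilon$, the $\ell^1$ norm works uniformly, and we take the hidden state to be the token.

Let $\mathcal B$ be a closed ball in $\{v:v\mathbf 1=1\}$, centred at the stationary law and containing all probability vectors. Let $D_a$ be the diagonal matrix of conditional expectations of $e^{\langle z_a,\xi_a\rangle}$ given the hidden state.

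By continuity from $z=0$, there are $\rho_0>0$ and $\vartheta<1$ such that the following holds for $\|z\|_\infty\le\rho_0$. The maps
$$v\mapsto vD_aQ/(vD_a\mathbf 1)$$
send $\mathcal B$ into itself and are $\vartheta$-Lipschitz, and $|vD_a\mathbf 1-1|\le\frac12$ on $\mathcal B$. Iterating these maps from the initial law $v_1$ gives
$$\log\mathbb Ee^{\langle z,\xi\rangle}=\sum_b\log(v_bD_b\mathbf 1).$$

Let $\ell_{a,b}$ be the $b$th summand with $z_1,\dots,z_{a-1}$ set to zero, so that $\ell_{b+1,b}=0$. The total equals $\sum_{a\le b}\Phi_{a,b}$, where $\Phi_{a,b}=\ell_{a,b}-\ell_{a+1,b}$. Each $\Phi_{a,b}$ is holomorphic and depends only on $z_a,\dots,z_b$. By contraction, it is bounded by $C\vartheta^{b-a}$.

Put $M=V(b-a+1)$. By Cauchy's estimate, the absolute values of the entries of $\nabla^j\Phi_{a,b}(0)$ sum to at most
$$C\vartheta^{b-a}j!\,\rho_0^{-j}\binom{M+j-1}j\le C\vartheta^{b-a}j!\,(s\rho_0)^{-j}(1-s)^{-M}$$
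for any $s\in(0,1)$. Choose $s$ with $\vartheta(1-s)^{-V}<1$. Summing over the intervals $[a,b]$ that contain a given position proves (R1).

For independent blocks, the logarithm is already a sum of bounded holomorphic functions of single blocks, and the same estimate applies. ∎
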